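\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{Insensitizing controls for fourth order semi-linear parabolic equations with nonlinearities of power growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We look for controls that insensitize a local $L^2$ norm of the solution of a fourth order semilinear parabolic equation with Navier boundary conditions. As usual, the control and observation regions intersect, the known part of the initial state is zero, and the force decays exponentially as $t\to0$. You and Li obtained such controls for globally Lipschitz nonlinearities. For three classes of $C^1$ nonlinearities vanishing at the origin, and for sufficiently integrable forces of any size, we prove that an insensitizing control exists as soon as some control keeps the state from blowing up. These classes contain the globally Lipschitz terms, the source terms $|y|^{p-1}y$ for all $p>1$, the absorption terms $-|y|^{p-1}y$ for $1<p\le 5/2$, and certain superlinear powers of $|\nabla y|$ and $|\nabla^2y|$. For these absorption terms the condition on blow-up holds automatically in dimensions $2\le n\le9$. For the model equation with absorption of order $p\geq3$, and an observation region not contained in the closure of the control region, we construct arbitrarily small compactly supported forces that admit no insensitizing control. Absorption of order $5/2<p<3$ remains open.
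\end{abstract}

\section{Introduction}

Fix a time $T>0$ and a smooth bounded domain $D\subset\R^n$, $n\geq2$. The control region $\omega$ and the observation region $\cO$ are nonempty open subsets of $D$. We write $Q=D\times(0,T)$, $\Sigma=\partial D\times(0,T)$ and $Q_\omega=\omega\times(0,T)$.

We study the following equation, whose initial state is not exactly known:
\begin{equation}\label{state}
\begin{cases}
y_t+\Delta^2y+a_0y+B_0\cdot\nabla y+B:\nabla^2y+a_1\Delta y=F(y,\nabla y,\nabla^2y)+v\chi_\omega+f&\text{in }Q,\\
y=\Delta y=0&\text{on }\Sigma,\\
y(0)=\tau\hat y_0&\text{in }D.
\end{cases}
\end{equation}
The coefficients $a_0,B_0,B,a_1$ are bounded and measurable on $Q$, the force $f$ is given, and $v$ is the control. The small number $\tau$ and the direction $\hat y_0$ are unknown. Set $Jy=(y,\nabla y,\nabla^2y)\in\R^N$, $N=1+n+n^2$. The linear lower order terms are then $\ba\cdot Jy$, with $\ba=(a_0,B_0,B+a_1\mathrm{Id})$. Throughout the paper,
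\begin{equation}\label{standing}
\begin{gathered}
F\in C^1(\R^N),\qquad F(0)=0,\qquad f\in L^r(Q),\\
\text{where }2\le r<\infty,\quad\text{and}\quad r>\tfrac{n+4}2\ \text{ if $\nabla F$ is unbounded}.
\end{gathered}
\end{equation}
States are sought in the space
\[
Y_r=\{y\in W^{1,r}(0,T;L^r(D))\cap L^r(0,T;W^{4,r}(D)):\ y=\Delta y=0\text{ on }\Sigma\}.
\]
A control $v\in L^r(Q_\omega)$ is \emph{admissible} if \eqref{state} with $\tau=0$ has a solution in $Y_r$, that is, if the state does not blow up. The directions $\hat y_0$ range over a space $Z$. We take $Z=L^2(D)$ if $\nabla F$ is bounded, and the trace space $Z=\{y(0):y\in Y_r\}$ otherwise. The sentinel is
\[
\Phi(y)=\frac12\int_0^T\!\!\int_{\cO}|y|^2\,dxdt,
\]
and an admissible control is \emph{insensitizing} if
\begin{equation}\label{insens}
\frac{\partial\Phi(y)}{\partial\tau}\Big|_{\tau=0}=0\qquad\text{for all }\hat y_0\in Z.
\end{equation}

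This notion is due to J.-L. Lions \cite{Lions}. For heat equations with globally Lipschitz nonlinearities, Bodart and Fabre \cite{BF} solved an approximate version of the problem, and de Teresa \cite{dT} solved the exact one. The exact result assumes that $\omega\cap\cO\neq\emptyset$, that the known part of the initial state is zero, and that the force decays exponentially as $t\to0$. General initial states cannot be allowed \cite{dT,dTZ}. Bodart, Gonz\'alez-Burgos and P\'erez-Garc\'ia \cite{BGP} reached nonlinearities with $F'(s)=o(\log|s|)$, and gave counterexamples with faster logarithmic growth. There are also local results, in which a weighted norm of the force must be small; see \cite{Liu} for quasilinear equations. A logarithmic scale of growth governs the global null controllability of semilinear heat equations as well; see \cite{FZ} and the recent paper \cite{CEM}.

As in \cite{Lions,BF}, condition \eqref{insens} is a controllability property of a cascade system. Let $y$ be the state for $\tau=0$, and let $q$ solve
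\begin{equation}\label{adj}
-q_t+\Delta^2q=J^*\big((\nabla F(Jy)-\ba)q\big)+\chi_\cO y,\qquad q(T)=0,
\end{equation}
in the variational sense described in Section 2. Then \eqref{insens} holds if and only if $q(0)=0$.

For fourth order equations, D\'iaz and Ramos \cite{DR} proved approximate controllability for sublinear terms and showed that it can fail for superlinear ones. The global Carleman estimate in dimension $n\geq2$ is due to Guerrero and Kassab \cite{GK}, and semilinear null controllability was studied in \cite{Kassab,YL2}. In one space dimension, insensitizing controls were obtained by Gao \cite{Gao} for a Cahn--Hilliard type equation with a superlinear term, and by Bhandari and Hern\'andez-Santamar\'ia \cite{BH} for the stabilized Kuramoto--Sivashinsky system. The closest result to ours, and as far as we know the best one for \eqref{state}, is the theorem of You and Li \cite[Theorem 4.1 and its corollary]{YL}. It gives an insensitizing control when $\omega\cap\cO\neq\emptyset$, $F\in W^{1,\infty}(\R^N)$ and
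\begin{equation}\label{flat}
\int_Qe^{M/\sqrt t}|f|^2\,dxdt<\infty
\end{equation}
for a sufficiently large $M$. The conditions $F\in C^1$ and $F(0)=0$ are used there tacitly. The first gives a meaning to the coefficients of \eqref{adj}, and the second is needed for $f+F(0)$ to satisfy \eqref{flat}.

Our aim is to pass from Lipschitz growth to power growth, without assuming that $f$ is small. Write $z=(z_0,z_1,z_2)\in\R\times\R^n\times\R^{n^2}$ for the argument of $F$. We allow any one of the following hypotheses.
\begin{enumerate}
\item[(H1)] $|\partial_{z_j}F(z)|=o(|z|^{1-j/4})$ as $|z|\to\infty$, for $j=0,1,2$.
\item[(H2)] $F(z)=g(z_0)+F_0(z)$, where $g\in C^1(\R)$, $\nabla F_0$ is bounded, and $g'$ has no affine majorant on $\R$.
\item[(H3)] $F(z)=g(z_0)+F_0(z)$, where $g\in C^1(\R)$, $\nabla F_0$ is bounded, $g'$ has no affine minorant on $\R$, and $g'(s)\geq-C_g(1+|s|^{3/2})$ for some $C_g>0$.
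\end{enumerate}
Hypothesis (H1) holds when $\nabla F$ is bounded. It also holds for linear combinations of $|y|^{p_0}$, $|\nabla y|^{p_1}$ and $|\nabla^2y|^{p_2}$ with $1<p_j<2-j/4$. Hypothesis (H2) puts no limit on the growth: it holds for $g(y)=|y|^{p-1}y$ with any $p>1$, and for $g(y)=e^y-1$. Hypothesis (H3) holds for $g(y)=-|y|^{p-1}y$ with $1<p\le5/2$. We prove the following.
\begin{itemize}
\item Assume $\omega\cap\cO\neq\emptyset$, \eqref{flat} with $M$ large, and one of (H1)--(H3). Then an insensitizing control exists if and only if an admissible control exists (Theorem \ref{main}). This contains the theorem of You and Li.
\item For a Lipschitz term plus an absorption $-|y|^{p-1}y$, with $1<p\le5/2$ and $(n-4)p<n+4$, an admissible control always exists. If $\omega\cap\cO\ne\emptyset$, every force satisfying \eqref{flat} can therefore be insensitized (Corollary \ref{cor}).
\item This conclusion is false for $F=-|y|^{p-1}y$ with $p\geq3$, when $a_0,a_1$ are constant, $B_0=0$, $B=0$ and $\cO\not\subset\overline\omega$ (Theorem \ref{neg}). The cubic Swift--Hohenberg equation is an example.
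\end{itemize}

The usual proof linearizes the whole cascade. The cost of control is then exponential in the size of the potentials, which rules out power growth. We instead fix an admissible state and modify it only in a small ball of $\omega\cap\cO$, where the control lets us prescribe it freely. Its value $h$ in this ball acts on the single equation \eqref{adj}, both as a source and through the coefficients. We show that large, short controls $h$ can approximately produce any jump of $q$ in the ball. Such jumps make $q$ small, and a local argument then gives $q(0)=0$. Under (H2) the jumps come from the failure of the maximum principle for $\partial_t+\Delta^2$. Under (H3) they come from bending moments applied along the nodal set of a rapidly oscillating profile.

Several ingredients are borrowed. Solving for one component of a cascade inside the control region is the idea of the fictitious control method \cite{GP}; see \cite{CGR} for compactly supported trajectories of nonlinear cascades. Enlarging the set of available motions by limits of fast controls is the saturation method of geometric control \cite{JK,AS,GHM}. We combine it with relaxed controls \cite{Warga} and with large multiplicative controls acting for a short time \cite{Kh}. The local argument adapts the source term method \cite{LTT} and the iteration of \cite{Miller}. The counterexample uses local energy estimates of the kind found in \cite{Bernis,DR}.

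Section 2 collects the Carleman estimate and some auxiliary lemmas. Section 3 constructs regular controls for a linear equation with bounded coefficients. The existence theorem is proved in Section 4, and the counterexample in Section 5.

\section{Preliminaries}

We denote the norm and scalar product of $L^2(D)$ by $\|\cdot\|$ and $(\cdot,\cdot)$. Let $V=H^2(D)\cap H^1_0(D)$, with the norm $\|\Delta\cdot\|$. The operators $\Delta^2:V\to V'$ and $J^*:L^2(D)^N\to V'$ are defined by $\langle\Delta^2u,\phi\rangle=(\Delta u,\Delta\phi)$ and $\langle J^*G,\phi\rangle=\int_DG\cdot J\phi\,dx$. The semigroup $e^{-t\Delta^2}$ consists of contractions of $L^2(D)$, which are compact for $t>0$. For a bounded interval $I$ we put $X(I)=C(\overline I;L^2(D))\cap L^2(I;V)$.

We begin with the Carleman estimate. Let $\omega_1\Subset D$ be a ball. By \cite{FI}, there is $\eta\in C^4(\overline D)$ which is positive in $D$, vanishes on $\partial D$, and has all its critical points in $\omega_1$. For $\lambda>0$ and $0<t<\ell\le1$, set
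\[
\xi=\frac{e^{\lambda(2\|\eta\|_\infty+\eta(x))}}{\sqrt{t(\ell-t)}},\qquad
\alpha=\frac{e^{\lambda(2\|\eta\|_\infty+\eta(x))}-e^{4\lambda\|\eta\|_\infty}}{\sqrt{t(\ell-t)}}.
\]

\begin{lemma}[Guerrero and Kassab \cite{GK}]\label{carl}
There are $\lambda>0$ and $C>0$, depending only on $D$ and $\omega_1$, with the following property. If $0<\ell\le1$, $s\geq C\sqrt\ell$, and $\varphi\in H^1(0,\ell;L^2(D))\cap L^2(0,\ell;H^4(D))$ satisfies $\varphi=\Delta\varphi=0$ on $\partial D\times(0,\ell)$, then
\begin{multline*}
\int_0^\ell\!\!\int_De^{2s\alpha}\big((s\xi)^6|\varphi|^2+(s\xi)^4|\nabla\varphi|^2+(s\xi)^2|\nabla^2\varphi|^2\big)\\
\le C\int_0^\ell\!\!\int_{\omega_1}e^{2s\alpha}(s\xi)^7|\varphi|^2+C\int_0^\ell\!\!\int_De^{2s\alpha}|\varphi_t-\Delta^2\varphi|^2.
\end{multline*}
\end{lemma}

In the next lemma it is important that the negative part of the potential $a$ does not enter the estimate.

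\begin{lemma}\label{energy}
Let $I=(t_0,t_0+\sigma)$, let $\bc\in L^\infty(D\times I)^N$ with $|\bc|\le\Lambda$, and let $a\in L^\infty(D\times I)$. For $u_0\in L^2(D)$, $R_1\in L^1(I;L^2(D))$ and $R_2\in L^2(I;V')$, the problem
\[
u_t+\Delta^2u=J^*(\bc u)+au+R_1+R_2,\qquad u(t_0)=u_0,
\]
has a unique solution in $X(I)$, and
\begin{equation}\label{en}
\|u\|_{X(I)}\le Ce^{\int_I\|a_+(t)\|_\infty dt}\big(\|u_0\|+\|R_1\|_{L^1(I;L^2)}+\|R_2\|_{L^2(I;V')}\big).
\end{equation}
If $a=0$ and $R_2=0$, then also
\begin{equation}\label{short}
\|u(t_0+\sigma)-e^{-\sigma\Delta^2}u_0\|\le C\sqrt\sigma\big(\|u_0\|+\|R_1\|_{L^\infty(I;L^2)}\big).
\end{equation}
The constant $C$ depends only on $D$, $\Lambda$ and an upper bound for $\sigma$. The same statements hold with $\bc\cdot Ju$ in place of $J^*(\bc u)$.
\end{lemma}

\begin{proof}
Existence and uniqueness follow from the variational theory of parabolic equations. Test the equation with $u$ and use $|(u,\bc\cdot Ju)|\le\frac14\|\Delta u\|^2+C\|u\|^2$ and $(au,u)\le\|a_+\|_\infty\|u\|^2$. Gronwall's lemma gives \eqref{en}. To obtain \eqref{short}, apply \eqref{en} with zero coefficients to $u(t)-e^{-(t-t_0)\Delta^2}u_0$. The term $J^*(\bc u)$, in $L^2(I;V')$, and the term $\bc\cdot Ju$, in $L^1(I;L^2)$, both have norm at most $C\sqrt\sigma\|u\|_{X(I)}$.
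\end{proof}

\begin{lemma}\label{local}
Let $\zeta\in C_c^\infty(D)$ with $0\le\zeta\le1$, and let $|\bc|\le\Lambda$. There is $C=C(D,\zeta,\Lambda)$ such that
\[
(\Delta w,\Delta(\zeta^8w))-(w,\bc\cdot J(\zeta^8w))\geq-C\|\zeta^2w\|^2\qquad\text{for all }w\in H^2(D).
\]
\end{lemma}

\begin{proof}
Put $n_2=\|\zeta^4\Delta w\|$, $n_1=\|\zeta^3\nabla w\|$ and $n_0=\|\zeta^2w\|$. An integration by parts gives $n_1^2\le n_2n_0+Cn_1n_0$, so that $n_1^2\le2n_2n_0+Cn_0^2$. By the Leibniz rule,
\[
(\Delta w,\Delta(\zeta^8w))\geq n_2^2-Cn_2(n_1+n_0).
\]
Moreover $|J(\zeta^8w)|\le C\zeta^2|J(\zeta^4w)|$ and $\|J(\zeta^4w)\|\le C\|\Delta(\zeta^4w)\|\le C(n_2+n_1+n_0)$. The second scalar product is therefore at most $Cn_0(n_2+n_1+n_0)$ in absolute value. Young's inequality completes the proof.
\end{proof}

We shall use two classical facts about $Y_r$. First, for bounded $\bc$ the map
\[
y\mapsto(y_t+\Delta^2y-\bc\cdot Jy,\ y(0))
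\]
is an isomorphism of $Y_r$ onto $L^r(Q)\times\{y(0):y\in Y_r\}$. This is maximal $L^r$ regularity; see \cite{DHP}. Second, if $r>(n+4)/2$, then $Y_r$ is compactly embedded in $C([0,T];C^2(\overline D))$.

\begin{lemma}\label{sens}
Assume \eqref{standing}.
\begin{enumerate}[(i)]
\item The set of total forces $f+v\chi_\omega$ for which \eqref{state} with $\tau=0$ has a solution in $Y_r$ is open in $L^r(Q)$ and contains $0$. It is all of $L^r(Q)$ if $\nabla F$ is bounded. The solution is unique.
\item Let $v$ be admissible and $\hat y_0\in Z$. For small $\tau$, problem \eqref{state} has a unique solution $y_\tau$, in $X(0,T)$ if $\nabla F$ is bounded and in $Y_r$ otherwise. If $q$ is given by \eqref{adj}, then
\begin{equation}\label{deriv}
\partial_\tau\Phi(y_\tau)|_{\tau=0}=(q(0),\hat y_0).
\end{equation}
In particular, $v$ is insensitizing if and only if $q(0)=0$.
\end{enumerate}
\end{lemma}

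\begin{proof}
If $\nabla F$ is bounded, Lemma \ref{energy} and the contraction principle give a global solution in $X(0,T)$. Since $F(0)=0$, it solves a linear equation with bounded coefficients, so it belongs to $Y_r$ when $\tau=0$. If $\nabla F$ is unbounded, the map $y\mapsto(y_t+\Delta^2y+\ba\cdot Jy-F(Jy),y(0))$ is $C^1$ on $Y_r$ and its derivative is invertible everywhere. The inverse function theorem gives the openness in (i), and solutions $y_\tau$ which converge in $Y_r$ as $\tau\to0$. In both cases uniqueness follows from \eqref{en}.

Let $y$ be the state for $\tau=0$. The quotient $w_\tau=(y_\tau-y)/\tau$ solves $w_t+\Delta^2w=\bc_\tau\cdot Jw$ with $w(0)=\hat y_0$, where
\[
\bc_\tau=\int_0^1\nabla F\big(Jy+\theta J(y_\tau-y)\big)\,d\theta-\ba
\]
is uniformly bounded. Hence $w_\tau$ is bounded in $X(0,T)$, and $\bc_\tau\to\bc_0=\nabla F(Jy)-\ba$ in measure. Let $w$ be the solution with coefficient $\bc_0$. Then $(\bc_\tau-\bc_0)\cdot Jw\to0$ in $L^2(Q)$, so $w_\tau\to w$ in $X(0,T)$. It follows that $\partial_\tau\Phi(y_\tau)|_{\tau=0}=\int_0^T\!\int_\cO yw$. Testing \eqref{adj} with $w$ gives \eqref{deriv}. The last assertion follows because $C_c^\infty(D)\subset Z$.
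\end{proof}

\section{The linear case}

Let $\omega_0\Subset D$ be a ball and let $I=(t_0,t_0+\sigma)$ with $0<\sigma\le1$. We consider
\begin{equation}\label{lin}
u_t+\Delta^2u=J^*(\bc u)+h,\qquad u(t_0)=u_0,
\end{equation}
and the adjoint problem
\begin{equation}\label{linadj}
-\varphi_t+\Delta^2\varphi=\bc\cdot J\varphi,\qquad\varphi(t_0+\sigma)=\varphi_1.
\end{equation}
In Section 4 the control $h$ will be a part of the state $y$. It must therefore be regular, although $\bc$ is only bounded, and this calls for an observation in a negative norm. We extend the elements of $H_0^m(\omega_0\times I)$ by zero and use the norm of $H^m(\R^{n+1})$. The space $H^{-m}(\omega_0\times I)$ carries the dual norm.

\begin{theorem}\label{obs}
Let $\Lambda>0$ and let $m\geq1$ be an integer. There is $C_0=C_0(D,\omega_0,\Lambda,m)$ such that, if $|\bc|\le\Lambda$ and $0<\ep\le1$, every solution of \eqref{linadj} satisfies
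\begin{equation}\label{obsineq}
\|\varphi(t_0)\|^2\le\ep^2\|\varphi_1\|^2+H^2\|\varphi\|^2_{H^{-m}(\omega_0\times I)},\qquad H=e^{C_0/\sqrt\sigma}\ep^{-m}.
\end{equation}
\end{theorem}

\begin{proof}
We may take $t_0=0$. By Lemma \ref{energy}, $\|\varphi\|_{X(I)}\le C\|\varphi_1\|$ and $\|\varphi(0)\|\le C\|\varphi(t)\|$ for $t\in I$. The function $w=(\sigma-t)\varphi$ vanishes at $t=\sigma$ and satisfies
\[
-w_t+\Delta^2w=\varphi+(\sigma-t)\bc\cdot J\varphi\in L^2(D\times I).
\]
Thus $\|w_t\|_{L^2(D\times I)}\le C\|\varphi_1\|$, and away from $t=\sigma$ the function $\varphi$ has the regularity and boundary values required in Lemma \ref{carl}.

Take a ball $\omega_1\Subset\omega_0$. Apply Lemma \ref{carl} on the interval $I'=(\sigma/3,2\sigma/3)$, of length $\ell=\sigma/3$, with $s=s_1\sqrt\ell$. Since $s\xi\geq2s_1$, the term containing $|\bc\cdot J\varphi|^2$ is absorbed when $s_1=s_1(D,\omega_1,\Lambda)$ is large. The weight $(s\xi)^7e^{2s\alpha}$ is bounded, because $\alpha\le-c\xi$ with $c>0$. On the middle half of $I'$ we have $e^{2s\alpha}\geq e^{-C/\sqrt\sigma}$. Hence
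\begin{equation}\label{obsL2}
\|\varphi(0)\|\le e^{C/\sqrt\sigma}\|\varphi\|_{L^2(\omega_1\times I')}.
\end{equation}

Choose $\zeta\in C_c^\infty(\omega_0)$ equal to $1$ on $\omega_1$, and $\theta\in C_c^\infty(0,1)$ equal to $1$ on $[1/3,2/3]$. The function $\tilde\varphi=\zeta(x)\theta(t/\sigma)\varphi$ satisfies
\[
\|\tilde\varphi\|_{H^1(\R^{n+1})}\le C\sigma^{-1}\|\varphi_1\|,\qquad
\|\tilde\varphi\|_{H^{-m}(\R^{n+1})}\le C\sigma^{-m}\|\varphi\|_{H^{-m}(\omega_0\times I)}.
\]
Splitting high and low frequencies gives $\|\tilde\varphi\|_{L^2}\le\nu\|\tilde\varphi\|_{H^1}+\nu^{-m}\|\tilde\varphi\|_{H^{-m}}$ for every $\nu>0$. With \eqref{obsL2}, this yields
\[
\|\varphi(0)\|\le e^{C'/\sqrt\sigma}\big(\nu\|\varphi_1\|+\nu^{-m}\|\varphi\|_{H^{-m}(\omega_0\times I)}\big).
\]
Take $\nu=\frac\ep2e^{-C'/\sqrt\sigma}$ and square.
\end{proof}

\begin{theorem}\label{ctrl}
In the setting of Theorem \ref{obs}, for every $u_0\in L^2(D)$ there is $h\in H_0^m(\omega_0\times I)$ such that the solution of \eqref{lin} satisfies
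\[
\|u(t_0+\sigma)\|\le\ep\|u_0\|,\qquad\|h\|_{H^m}\le H\|u_0\|.
\]
For fixed $u_0$ and $\ep$, the control can be chosen to depend continuously on $\bc$, from $\{|\bc|\le\Lambda\}\subset L^\infty$ into $H^m_0$.
\end{theorem}

\begin{proof}
Write $u(t_0+\sigma)=\mathcal Su_0+\mathcal Lh$, where $\mathcal L:H_0^m(\omega_0\times I)\to L^2(D)$. By duality, $\mathcal S^*\varphi_1=\varphi(t_0)$ and $\|\mathcal L^*\varphi_1\|_{H^m}=\|\varphi\|_{H^{-m}(\omega_0\times I)}$. Define
\[
\varphi_1=(\ep^2+H^2\mathcal L\mathcal L^*)^{-1}\mathcal Su_0,\qquad h=-H^2\mathcal L^*\varphi_1.
\]
Then $u(t_0+\sigma)=\ep^2\varphi_1$. Put $E^2=\ep^2\|\varphi_1\|^2+H^2\|\mathcal L^*\varphi_1\|_{H^m}^2$. By \eqref{obsineq}, $E^2=(u_0,\mathcal S^*\varphi_1)\le\|u_0\|E$. So $E\le\|u_0\|$, which gives both bounds. By \eqref{en}, $\mathcal S$ and $\mathcal L$ depend continuously on $\bc$ in operator norm, and hence so does $h$.
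\end{proof}

\section{The semi-linear case}

Let $\Lambda_0=1+\|\ba\|_\infty+\sup|\nabla F|$. The supremum is taken over $\R^N$ if $\nabla F$ is bounded, and over the closed unit ball otherwise.

\begin{theorem}\label{main}
Let $\omega_*$ be a nonempty open subset of $\omega\cap\cO$. Assume \eqref{standing} and one of {\rm(H1)}, {\rm(H2)}, {\rm(H3)}. There is $M=M(D,\omega_*,\Lambda_0)>0$ such that, for every $f$ satisfying \eqref{flat}, an insensitizing control $v\in L^r(Q_\omega)$ exists if and only if an admissible control exists.

Moreover, for such $f$, let $\bar v$ be an admissible control which vanishes for $t$ near $0$, let $\bar y$ be its state, and let $0<T_*\le T$. Then the insensitizing control $v$ and its state $y$ can be chosen so that $v=\bar v$ and $y=\bar y$ outside $\omega_*\times(0,T_*)$.
\end{theorem}

We first reduce the theorem to a control problem for one equation. An insensitizing control is admissible by definition. Conversely, by Lemma \ref{sens}(i), an admissible control remains admissible when it is replaced by zero on a short initial interval. It therefore suffices to prove the second assertion. The value of $M$ is given in \eqref{M} below.

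Fix a ball $\omega_0\Subset\omega_*$. Choose $\zeta_*\in C_c^\infty(\omega_*\times[0,T_*))$ equal to $1$ on $\omega_0\times[0,T_*/2]$, and put $y^*=(1-\zeta_*)\bar y$. Take $0<T_0\le\min\{1,T_*/2\}$ so small that $\bar v=0$ for $t<T_0$. If $\nabla F$ is unbounded, we also require that $|Jy^*|\le1$ for $t\le T_0$. This is possible because $y^*\in C([0,T];C^2(\overline D))$ and $y^*(0)=0$.

Let $h\in C^4(\R^{n+1})$ vanish outside $\omega_0\times(0,T_0)$, and set
\[
y(x,t)=y^*(x,t)+h(x,T_0-t),\qquad v=y_t+\Delta^2y+\ba\cdot Jy-F(Jy)-f.
\]
Then $y\in Y_r$, $y(0)=0$ and $v\in L^r(Q)$. Outside $\omega_*\times(0,T_*)$ we have $y=\bar y$ and $v=\bar v\chi_\omega$. So $v$ is an admissible control with state $y$. On $[T_0,T]$ the solution $q$ of \eqref{adj} does not depend on $h$. Since $y^*=0$ in $\omega_0\times(0,T_0)$ and $\omega_0\subset\cO$, the function $u(t)=q(T_0-t)$ solves
\begin{equation}\label{red}
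u_t+\Delta^2u=J^*(\bc[h]u)+h+k,\qquad0<t<T_0,
\end{equation}
where
\begin{gather*}
k(t)=\chi_\cO y^*(T_0-t),\qquad\bc[0](t)=(\nabla F(Jy^*)-\ba)(T_0-t),\\
\bc[h]=\bc[0]+\nabla F(Jh)-\nabla F(0).
\end{gather*}
We have $k=0$ in $\omega_0\times(0,T_0)$, and
\begin{equation}\label{cbound}
|\bc[h]|\le\Lambda_0\quad\text{whenever }|Jh|\le1.
\end{equation}
For $t<T_0$, the state $\bar y$ solves a linear equation with bounded coefficients, zero initial value and force $f$. By \eqref{en} and \eqref{flat}, there is a constant $C_f$ such that
\begin{equation}\label{kflat}
\|k(t)\|\le C_f\,e^{-M/(2\sqrt{T_0-t})}.
\end{equation}
By Lemma \ref{sens}(ii), it remains to find $h$ such that the solution of \eqref{red} with the fixed initial value $u(0)=q(T_0)$ satisfies $u(T_0)=0$.

Let $0\le t_0<T_0$ and $u_0\in L^2(D)$. An \emph{endpoint from} $(t_0,u_0)$ is a pair $(t,u(t))$, where $t_0<t<T_0$ and $u$ solves \eqref{red} with $u(t_0)=u_0$ and some $h\in C_c^\infty(\omega_0\times(t_0,t))$. For $t_1<T_0$ we write
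\[
(t_0,u_0)\rhd(t_1,u_1)
\]
if $(t_1,u_1)$ is a limit in $\R\times L^2(D)$ of such endpoints. We write $u_0\rhd u_1$ if $(t,u_0)\rhd(t,u_1)$ for every $t\in[0,T_0)$. Thus $u_0\rhd u_1$ means that $u_1$ can be approached from $u_0$ in an arbitrarily short time.

Let $S(t,s)$ be the affine flow of \eqref{red} with $h=0$. By \eqref{en} it is uniformly Lipschitz on $L^2(D)$. By \eqref{short}, $S(s+\sigma,s)w\to w$ as $\sigma\to0$, uniformly in $s$. Consequently $S(t,s)w$ is jointly continuous in $(t,s,w)$.

\begin{lemma}\label{closure}
The relation $\rhd$ is transitive. If $(t_0,u_0)\rhd(t_j,u_j)$ for all $j\geq1$, $t_j\to t_*<T_0$, and $u_j\rightharpoonup u_*$ weakly in $L^2(D)$, then $(t_0,u_0)\rhd(t_*,u_*)$.
\end{lemma}

\begin{proof}
Let $(s_j,w_j)$ be endpoints from $(t_0,u_0)$, with controls $h_j$, which converge to $(t_1,u_1)$. Let $(t,w)$ be an endpoint from $(t_1,u_1)$, with control $h$. Choose $t'\in(t_1,t)$ earlier than the support of $h$. For large $j$ we have $s_j<t'$, and the control $h_j+h$ produces at time $t'$ the value $S(t',s_j)w_j$. This converges to $S(t',t_1)u_1$, so the values at time $t$ converge to $w$. Thus $(t_0,u_0)\rhd(t,w)$, and transitivity follows by taking limits.

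For the second assertion, transitivity gives $(t_0,u_0)\rhd(t_j+\sigma,S(t_j+\sigma,t_j)u_j)$ for small $\sigma>0$ and large $j$. By \eqref{short} and the compactness of $e^{-\sigma\Delta^2}$,
\[
\limsup_{j\to\infty}\|S(t_j+\sigma,t_j)u_j-u_*\|\le C\sqrt\sigma+\|e^{-\sigma\Delta^2}u_*-u_*\|.
\]
The right-hand side tends to zero with $\sigma$.
\end{proof}

Under (H2) or (H3) we may assume that $g'(0)=0$, by moving a linear term from $g$ to $F_0$. Equation \eqref{red} then takes the form
\begin{equation}\label{relaxed}
u_t+\Delta^2u=J^*(\bd u)+au+b+k,
\end{equation}
with $(b,a)=(h,g'(h))$ and $\bd=\bc[0]+\nabla F_0(Jh)-\nabla F_0(0)$. Here $|\bd|\le\Lambda_1$, where $\Lambda_1$ does not depend on $h$.

Let $K\subset\R^2$ be the closed convex hull of the graph $\{(s,g'(s)):s\in\R\}$. It is the intersection of the closed half-planes that contain the graph. Each of them is the epigraph of an affine minorant of $g'$ or the hypograph of an affine majorant. Hence
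\begin{equation}\label{hull}
K\supset\{(b,a):a\geq g'(b)\}\ \text{ under (H2)},\qquad K\supset\{(b,a):a\le g'(b)\}\ \text{ under (H3)}.
\end{equation}

\begin{lemma}\label{relax}
Assume {\rm(H2)} or {\rm(H3)}, and let $u_0\in L^2(D)$.
\begin{enumerate}[(i)]
\item Let $0\le t_0<t_1<T_0$. Let $(b,a):D\times(t_0,t_1)\to K$ be bounded and measurable, and zero for $x\notin\omega_0$. There is $\bd$ with $|\bd|\le\Lambda_1$ such that the solution of \eqref{relaxed} with $u(t_0)=u_0$ satisfies $(t_0,u_0)\rhd(t_1,u(t_1))$.
\item Let $\varrho\in L^\infty(D)$ be equal to $1$ outside $\omega_0$. Suppose that $\varrho\geq1$ under {\rm(H2)}, and that $0\le\varrho\le1$ under {\rm(H3)}. Then $u_0\rhd\varrho u_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\mathcal K$ be the set of pairs $(b,a)$ for which the conclusion holds. We claim that $\mathcal K$ is closed under weak-$*$ limits of bounded sequences in $L^\infty$. Let $(b_j,a_j)$ be such a sequence, with associated $\bd_j$ and $u_j$. Along a subsequence, $\bd_j$ converges weakly-$*$, and $u_j$ converges weakly in $L^2(t_0,t_1;V)\cap H^1(t_0,t_1;V')$. By the Aubin--Lions lemma, $u_j$ converges strongly in $L^2(D\times(t_0,t_1))$. We can therefore pass to the limit in \eqref{relaxed}, and $u_j(t_1)\rightharpoonup u(t_1)$. Lemma \ref{closure} proves the claim.

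The set $\mathcal K$ contains $(h,g'(h))$ for $h\in C_c^\infty(\omega_0\times(t_0,t_1))$. By bounded almost everywhere approximation, the same is true for every bounded measurable $h$ that vanishes for $x\notin\omega_0$. Consider a convex combination $\sum\lambda_i(s_i,g'(s_i))$. Let $\mathsf s$ be a periodic step function which equals $s_i$ on a fraction $\lambda_i$ of the period. On any measurable set, the combination is the weak-$*$ limit of $(h_j,g'(h_j))$, where $h_j=\mathsf s(jx_1)$. So $\mathcal K$ contains the simple functions that vanish for $x\notin\omega_0$ and take values in the convex hull of the graph. Every pair in the statement is a uniform limit of these.

(ii) By Lemma \ref{closure} we may assume that $\inf\varrho>0$. Apply (i) on $(t_0,t_0+\sigma)$ with $b=0$ and $a=\sigma^{-1}\log\varrho$, which is allowed by \eqref{hull}. By \eqref{en}, the functions $\tilde u_\sigma(s)=u(t_0+\sigma s)$, $0\le s\le1$, are bounded in $C([0,1];L^2(D))$. For $\phi\in C_c^\infty(D)$ the equation gives
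\[
(\tilde u_\sigma(s),\phi)=(u_0,\phi)+\int_0^s(\tilde u_\sigma(s')\log\varrho,\phi)\,ds'+O(\sigma).
\]
Hence every weak limit of $\tilde u_\sigma$ in $L^2(D\times(0,1))$, as $\sigma\to0$, equals $\varrho^su_0$. Taking $s=1$ in the identity gives $\tilde u_\sigma(1)\rightharpoonup\varrho u_0$. Now apply Lemma \ref{closure}.
\end{proof}

The following profile is needed under (H3). In that case a large source $b$ comes with a much larger damping $-a$. We place the source near the zeros of the profile, where the damping has little effect.

\begin{lemma}\label{profile}
For every $\delta>0$ there are $2$-periodic functions $P\in W^{4,\infty}(\R)$ and $A,G\in L^\infty(\R)$ such that
\begin{gather*}
P''''+P=AP+G,\qquad-A\geq1+\delta^{-1}|G|^{3/2},\\
|P|,\ |P'|,\ |P''|\le1,\qquad P\geq\tfrac1{20}\ \text{ on }[\tfrac14,\tfrac34].
\end{gather*}
\end{lemma}

\begin{proof}
We work first on $(0,1/2)$. The function $w(x)=\mathcal G\phi(x)=\int_0^{1/2}\min\{x,x'\}\phi(x')\,dx'$ solves $-w''=\phi$ with $w(0)=w'(1/2)=0$. Put $\ep=\delta^2/2$, and define
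\[
\rho(x)=\ep x^{-2}\quad\text{for }\tfrac18e^{-1/\ep}<x<\tfrac18,\qquad\rho(x)=0\quad\text{elsewhere}.
\]
Then $\int x\rho\,dx=1$. Hence $0\le\mathcal G\rho\le1$, and $\mathcal G\rho=1$ on $[1/8,1/2]$. Also $0\le\mathcal Gx\le1/24$.

Let $P=\mathcal G^2(\rho-x)$. Then $P''''=\rho-x$ and $-P''=\mathcal G\rho-\mathcal Gx$. So $|P''|\le1$, $|P'|\le1/2$ and $P\le x/2$. Since $2xx'\le\min\{x,x'\}\le x$ on $[0,1/2]^2$,
\[
P(x)\geq2x\int_{1/8}^{1/2}x'\,dx'-\frac x{48}=\Big(\frac{15}{64}-\frac1{48}\Big)x\geq\frac x5.
\]
Set $G=2\rho$ and $A=-(\rho+x-P)/P$. These functions are bounded, and $AP+G=\rho-x+P=P''''+P$. As $P\le x/2$,
\[
-A\geq1+\frac{2\rho}x=1+\frac{G^{3/2}}{\sqrt{2\ep}}=1+\delta^{-1}G^{3/2}.
\]
Extend all three functions evenly about $1/2$. Then extend $P$ and $G$ oddly, and $A$ evenly, about $0$, and continue with period $2$. We have $P\in W^{4,\infty}(\R)$, because $P(0)=P''(0)=0$ and $P'(1/2)=P'''(1/2)=0$.
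\end{proof}

\begin{proposition}\label{jump}
Assume one of {\rm(H1)--(H3)}. Then $u_0\rhd u_0+\psi$ for every $u_0\in L^2(D)$ and every $\psi\in L^2(D)$ that vanishes outside $\omega_0$.
\end{proposition}

\begin{proof}
Fix $t_0\in[0,T_0)$ and $\theta\in C_c^\infty(0,1)$ with $\int\theta=1$. Below, $I=(t_0,t_0+\sigma)$ and $\sigma$ is small. We use Lemma \ref{closure} freely.

\medskip\noindent\emph{Case} (H1). It suffices to treat $\psi\in C_c^\infty(\omega_0)$. Take $h=\sigma^{-1}\theta((t-t_0)/\sigma)\psi$. For $j=0,1,2$, let $\gamma_j$ be the $L^\infty$ norm of the component of $\bc[h]$ that is paired with $\nabla^j$. Since $|Jh|\le C/\sigma$, hypothesis (H1) gives
\[
\Gamma:=1+\gamma_0+\gamma_1^{4/3}+\gamma_2^2=o(1/\sigma)\qquad\text{as }\sigma\to0.
\]
Let $\tilde u\in C_c^\infty(D)$, and put $U(t)=\tilde u+\int_{t_0}^th$. If $u$ solves \eqref{red} with $u(t_0)=u_0$, then $w=u-U$ satisfies
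\[
w_t+\Delta^2w=J^*(\bc[h](w+U))+k-\Delta^2U.
\]
From $\|\nabla^jw\|\le C\|w\|^{1-j/2}\|\Delta w\|^{j/2}$ and Young's inequality,
\[
|(w+U,\bc[h]\cdot Jw)|\le\tfrac12\|\Delta w\|^2+C\Gamma(\|w\|+\|U\|)^2.
\]
Hence $\frac d{dt}\|w\|^2\le C\Gamma(1+\|w\|^2)$, where $C$ depends on $\tilde u$ and $\psi$ but not on $\sigma$. It follows that $\limsup_{\sigma\to0}\|w(t_0+\sigma)\|\le\|u_0-\tilde u\|$. Since $\tilde u$ is arbitrary, $u(t_0+\sigma)\to u_0+\psi$.

\medskip
In the other two cases it suffices, by transitivity and density, to prove two statements:
\begin{enumerate}[(a)]
\item $u_0\rhd\chi_{D\setminus\omega_0}u_0$ for all $u_0\in L^2(D)$;
\item $u_0\rhd u_0+\psi$ if $u_0=0$ in $\omega_0$ and $\psi\in C_c^\infty(\omega_0)$.
\end{enumerate}

\noindent\emph{Case} (H2), \emph{proof of} (a). Consider the functions of one variable
\[
W_s(x)=\tfrac32-2e^{-s}\cos x+\tfrac12e^{-16s}\cos2x.
\]
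We have $W_0=(1-\cos x)^2\geq0$, $W_0(0)=0$ and $\partial_sW_s(0)|_{s=0}=-6$. So we can fix $s>0$ and $\mu_1>0$ such that $W^*=1+\mu_1W_s$ is negative at $0$. The mean of $W^*$ is positive. Hence there is $\mu_2>0$ such that $\varrho^*W^*$ has mean zero, where $\varrho^*=1+\mu_2\chi_{\{W^*<0\}}$.

Let $\sigma=s\kappa^{-4}$ with $\kappa\to\infty$. For $\phi\in L^2(D)$ and $j=0,1,2$,
\begin{equation}\label{osc}
e^{-\sigma\Delta^2}\big(\phi\cos(j\kappa x_1)\big)-e^{-sj^4}\phi\cos(j\kappa x_1)\to0\quad\text{in }L^2(D).
\end{equation}
For $\phi\in C_c^\infty(D)$ this follows from Duhamel's formula, since $(\Delta^2-j^4\kappa^4)(\phi\cos(j\kappa x_1))=O(\kappa^3)$. The general case follows by density.

Starting from $(t_0,u_0)$, we perform three operations. We multiply by $1+\mu_1W_0(\kappa x_1)$ in $\omega_0$, follow the flow $S$ for the time $\sigma$, and multiply by $\varrho^*(\kappa x_1)$ in $\omega_0$. Both multiplications are allowed by Lemma \ref{relax}(ii). By \eqref{short} and \eqref{osc}, the result is
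\[
\chi_{D\setminus\omega_0}u_0+\chi_{\omega_0}u_0\,(\varrho^*W^*)(\kappa x_1)+o(1)\quad\text{in }L^2(D).
\]
It converges weakly to $\chi_{D\setminus\omega_0}u_0$, which proves (a).

\medskip\noindent\emph{Case} (H2), \emph{proof of} (b). Take $h=\theta((t-t_0)/\sigma)\psi$. Then $\bc[h]$ is bounded independently of $\sigma$, and $u(t_0+\sigma)\to u_0$ by \eqref{short}. Keeping the coefficient $\bc[h]$, split $u=u^1+u^2$. Here $u^1$ has initial value $u_0$ and force $k$, while $u^2$ has initial value $0$ and force $h$.

The function $u^2-\int_{t_0}^th$ has initial value $0$ and a force of size $O(\sigma)$ in $L^\infty(I;V')$. By \eqref{en}, $\|u^2(t_0+\sigma)-\sigma\psi\|\le C\sigma^{3/2}$.

Both $u_0$ and $k$ vanish in $\omega_0$. For a cutoff $\zeta\in C_c^\infty(\omega_0)$, we test the equation of $u^1$ with $\zeta^8u^1$. Lemma \ref{local} gives
\[
\sup_I\|\zeta^4u^1\|^2\le C\sigma\sup_I\|\zeta^2u^1\|^2.
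\]
Let $\omega'\Subset\omega_0$ be a ball containing the support of $\psi$. Using this inequality with three nested cutoffs, we get $\|u^1(t_0+\sigma)\|_{L^2(\omega')}\le C\sigma^{3/2}$.

Now multiply $u(t_0+\sigma)$ by $1/\sigma$ in $\omega'$, as Lemma \ref{relax}(ii) allows. As $\sigma\to0$, the result converges to $\psi$ in $L^2(\omega')$ and to $u_0$ in $L^2(D\setminus\omega')$. This proves (b).

\medskip\noindent\emph{Case} (H3). Statement (a) is contained in Lemma \ref{relax}(ii). To prove (b), let $\kappa\to\infty$ and $\sigma=\kappa^{-3}$, and take $P,A,G$ from Lemma \ref{profile} with $\delta=\kappa^{-3}$. For $t\in I$, put $\beta(t)=e^{\kappa^4(t-t_0-\sigma)}$ and
\[
U=\beta\psi P(\kappa x_1),\qquad a=\kappa^4\chi_{\omega_0}A(\kappa x_1),\qquad b=\kappa^4\beta\psi G(\kappa x_1).
\]
For large $\kappa$ we have, in $\omega_0\times I$,
\[
-a\geq\kappa^4+\kappa^7|G(\kappa x_1)|^{3/2}\geq C_g(1+|b|^{3/2})\geq-g'(b).
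\]
By \eqref{hull}, $(b,a)$ takes its values in $K$. Let $\bd$ and $u$ be given by Lemma \ref{relax}(i).

We compare $u$ with $u_0+U$. The bounds on $P$, $P'$ and $P''$ do not depend on $\kappa$. With $P$ and its derivatives evaluated at $\kappa x_1$, and with remainders measured in $L^\infty(D)$, we have
\begin{align*}
\Delta^2(\psi P)&=\kappa^4\psi P''''+4\kappa^3(\partial_1\psi)P'''+O(\kappa^2)\\
&=\kappa^4\psi P''''+4\kappa\,\partial_1^2\big((\partial_1\psi)P'\big)+O(\kappa^2).
\end{align*}
Since $\|\beta\|_{L^1(I)}\le\kappa^{-4}$ and $\|\beta\|_{L^2(I)}\le\kappa^{-2}$, it follows that
\[
U_t+\Delta^2U=aU+b+R_1+R_2,\qquad\|R_1\|_{L^1(I;L^2)}\le C\kappa^{-2},\quad\|R_2\|_{L^2(I;V')}\le C\kappa^{-1}.
\]
Let $\tilde u\in C_c^\infty(D\setminus\overline{\omega_0})$, so that $a\tilde u=0$. Then $w=u-U-\tilde u$ solves
\[
w_t+\Delta^2w=J^*(\bd w)+aw-R_1-R_2+\big[J^*(\bd(U+\tilde u))-\Delta^2\tilde u+k\big].
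\]
The bracket is bounded in $L^\infty(I;V')$ uniformly in $\kappa$, so it tends to zero in $L^2(I;V')$. Moreover $a\le0$ and $\|U(t_0)\|\le Ce^{-\kappa}$. By \eqref{en},
\[
\limsup_{\kappa\to\infty}\|w(t_0+\sigma)\|\le C\|u_0-\tilde u\|,
\]
with $C$ independent of $\tilde u$. Since $u_0=0$ in $\omega_0$, the right-hand side can be made arbitrarily small. Therefore
\[
u(t_0+\sigma)=u_0+\psi P(\kappa x_1)+o(1)\quad\text{in }L^2(D).
\]

It remains to extract a nonzero mean from this oscillation. Let $E=[\frac14,\frac34]+2\mathbb Z$. In $\omega_0$, put $\varrho=1/(20P(\kappa x_1))$ where $\kappa x_1\in E$, and $\varrho=0$ elsewhere. Outside $\omega_0$, put $\varrho=1$. Then $0\le\varrho\le1$, so Lemma \ref{relax}(ii) applies, and
\[
\varrho\,u(t_0+\sigma)=u_0+\tfrac1{20}\psi\chi_E(\kappa x_1)+o(1)\rightharpoonup u_0+\tfrac1{80}\psi.
\]
Replacing $\psi$ by $80\psi$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
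Fix an integer $m>4+(n+1)/2$. Then $H^m(\R^{n+1})\subset C^4(\R^{n+1})$, and $\sup|Jh|\le c_m\|h\|_{H^m}$ for some $c_m$. Let $C_0$ be the constant of Theorem \ref{obs} for $\Lambda=\Lambda_0$, and define
\begin{equation}\label{M}
\vartheta=1+\frac1{2m},\qquad\mu=2+\frac{2C_0}{\sqrt{1-\vartheta^{-2}}},\qquad M=2\vartheta\mu+2.
\end{equation}
Put $\delta(t)=e^{-\mu/\sqrt{T_0-t}}$.

\medskip\noindent\emph{Step 1. There are endpoints $(t_0,u(t_0))$ from $(0,q(T_0))$, with $t_0$ arbitrarily close to $T_0$, such that $\|u(t_0)\|<\delta(t_0)$.}

Fix any $t''\in(0,T_0)$. Choose $t'\in(0,t'')$ so close to $t''$ that $\|S(t'',t')0\|<\delta(t'')/2$, and put $u'=S(t',0)q(T_0)$. Let $S_0$ be the linear part of $S$. Theorem \ref{ctrl}, with $\bc=\bc[0]$ and small $\ep$, gives $\bar h\in H_0^m(\omega_0\times(t',t''))$ such that
\[
\Big\|S(t'',t')u'+\int_{t'}^{t''}S_0(t'',s)\bar h(s)\,ds\Big\|<\delta(t'').
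\]
The integrand is continuous with values in $L^2(D)$. We may therefore replace the integral by a Riemann sum. This gives times $t'<s_1<\dots<s_l<t''$ and functions $\psi_i$, vanishing outside $\omega_0$, such that
\[
u''=S(t'',t')u'+\sum_{i=1}^lS_0(t'',s_i)\psi_i\qquad\text{satisfies}\qquad\|u''\|<\delta(t'').
\]
The value $u''$ is obtained by following the flow $S$ and adding $\psi_i$ at time $s_i$. By Proposition \ref{jump} and transitivity, $(0,q(T_0))\rhd(t'',u'')$. The condition $\|u\|<\delta(t)$ is open in $(t,u)$, so it holds at endpoints close to $(t'',u'')$.

\medskip\noindent\emph{Step 2. Exact control.}
Take $t_0$ as in Step 1. For $j\geq0$, set
\[
d_j=\vartheta^{-2j}(T_0-t_0),\quad t_j=T_0-d_j,\quad I_j=(t_j,t_{j+1}),\quad\delta_j=\delta(t_j),\quad\ep_j=\frac{\delta_{j+1}}{2\delta_j}.
\]
Then $|I_j|=(1-\vartheta^{-2})d_j$, $\delta_{j+1}=e^{-\vartheta\mu/\sqrt{d_j}}$ and $\ep_j^{-m}=2^me^{\mu/(2\sqrt{d_j})}$. Let $H_j$ be the constant $H$ in \eqref{obsineq} for $I_j$ and $\ep_j$. By \eqref{M} and \eqref{kflat},
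\begin{equation}\label{bounds}
H_j\delta_j=2^me^{-1/\sqrt{d_j}},\qquad\sup_{I_j}\|k\|\le C_fe^{-1/\sqrt{d_j}}\delta_{j+1}.
\end{equation}
Let $C_1$ be the constant in \eqref{en} for $\Lambda_0$ and intervals of length at most $1$. We choose $t_0$ so close to $T_0$ that
\[
2^me^{-1/\sqrt{d_0}}\le1/c_m,\qquad C_1C_fe^{-1/\sqrt{d_0}}\le1/2.
\]

Suppose that the control has been defined up to time $t_j$, and that $\|u(t_j)\|\le\delta_j$. Let $\mathcal B$ be the closed ball of radius $H_j\delta_j$ in $H_0^m(\omega_0\times I_j)$. It is a compact convex subset of $C^2(\overline{\omega_0\times I_j})$. For $\tilde h\in\mathcal B$ we have $|J\tilde h|\le1$, and so $|\bc[\tilde h]|\le\Lambda_0$ by \eqref{cbound}. Theorem \ref{ctrl}, applied with $\bc[\tilde h]$, $\ep_j$ and $u(t_j)$, gives a control $h\in\mathcal B$.

The map $\tilde h\mapsto h$ is continuous in the $C^2$ topology, because $\nabla F$ is uniformly continuous on the unit ball. By Schauder's theorem it has a fixed point $h_j$. We use $h_j$ as the control in \eqref{red} on $I_j$. Adding the contribution of $k$, we get from \eqref{en} and \eqref{bounds}
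\[
\|u(t_{j+1})\|\le\ep_j\delta_j+C_1\sup_{I_j}\|k\|\le\delta_{j+1}.
\]
The construction therefore continues for all $j$.

By \eqref{bounds}, $\sum_j\|h_j\|_{H^m}<\infty$. Let $h$ be the sum of the control from Step 1 and all the $h_j$. Then $h\in C^4(\R^{n+1})$, and $h$ vanishes outside $\omega_0\times(0,T_0)$. The corresponding solution of \eqref{red} belongs to $C([0,T_0];L^2(D))$ and satisfies $\|u(t_j)\|\le\delta_j\to0$. Thus $q(0)=u(T_0)=0$.
\end{proof}

\begin{corollary}\label{cor}
Assume \eqref{standing}, $\omega\cap\cO\neq\emptyset$, and \eqref{flat} with the constant $M$ of Theorem \ref{main} for $\omega_*=\omega\cap\cO$. An insensitizing control $v\in L^r(Q_\omega)$ exists in each of the following cases.
\begin{enumerate}[(i)]
\item $\nabla F$ is bounded. Here $r=2$ is allowed.
\item $F(z)=-\gamma|z_0|^{p-1}z_0+F_0(z)$, where $\gamma>0$, $\nabla F_0$ is bounded, $1<p\le5/2$ and $(n-4)p<n+4$. The last inequality is automatic for $n\le9$.
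\item $F$ satisfies one of {\rm(H1)--(H3)}, and $\|f\|_{L^r(Q)}$ is smaller than a positive constant depending on $D,T,r,\ba,F$. The integral in \eqref{flat} may be arbitrarily large.
\end{enumerate}
\end{corollary}

\begin{proof}
Hypothesis (H1) holds in case (i), and (H3) holds in case (ii). It is enough to show that $v=0$ is admissible. In cases (i) and (iii) this follows from Lemma \ref{sens}(i).

In case (ii), let $y\in Y_r$ solve \eqref{state} with $v=0$, $\tau=0$ and force $\nu f$, where $0\le\nu\le1$. Multiplying the equation by $y_t$ gives
\[
\frac d{dt}\Big(\frac12\|\Delta y\|^2+\frac\gamma{p+1}\int_D|y|^{p+1}\,dx\Big)\le C\|\Delta y\|^2+C\|f\|^2.
\]
So $y$ is bounded in $L^\infty(0,T;H^2(D))$, uniformly in $\nu$. Because $(n-4)p<n+4$, we can choose $l\geq2$ with $n(p-1)/4<l<rp$ and $H^2(D)\subset L^l(D)$. The Gagliardo--Nirenberg inequality gives
\[
\|y\|_{L^{rp}}\le C\|y\|_{W^{4,r}}^\theta\|y\|_{L^l}^{1-\theta},\qquad\theta=\frac{1/l-1/(rp)}{1/l+4/n-1/r},
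\]
and $\theta p<1$ since $(p-1)/l<4/n$. Hence, for each $\ep>0$ and almost every $t$,
\[
\|F(Jy)-\ba\cdot Jy\|_{L^r(D)}\le\ep\|y\|_{W^{4,r}(D)}+C_\ep.
\]
Maximal regularity now bounds $y$ in $Y_r$, uniformly in $\nu$. By the compact embedding of $Y_r$, the set of $\nu\in[0,1]$ for which a solution exists is closed. By Lemma \ref{sens}(i) it is open and contains $0$. So it contains $1$.
\end{proof}

\begin{remark}
If $g'$ has both an affine majorant and an affine minorant, then $g'(s)=cs+O(1)$ for some $c$. When $c=0$, (H1) applies. Thus Theorem \ref{main} covers every $F=g+F_0$ with bounded $\nabla F_0$ and $g'(s)\geq-C(1+|s|^{3/2})$, except when $g'(s)=cs+O(1)$ with $c\neq0$. We do not treat this exceptional case, of which $g(y)=y^2$ is an example. The proof also gives no bound on the norm of the control.
\end{remark}

\section{The case of strong absorption}

In this section we show that a restriction on the strength of the absorption is necessary in Theorem \ref{main}.

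\begin{theorem}\label{neg}
Let $F(z)=-|z_0|^{p-1}z_0$ with $p\geq3$, and let $r>(n+4)/2$. Suppose that $a_0,a_1$ are constants, $B_0=0$, $B=0$, and $\cO\not\subset\overline\omega$. Then there are forces $f\in C_c(Q)$, with $\|f\|_{L^\infty(Q)}$ arbitrarily small, for which $v=0$ is admissible but no control is insensitizing. More precisely, for each of these forces there are $\hat y_0\in C_c^\infty(D)$ and $c>0$ such that
\[
\frac{\partial\Phi(y)}{\partial\tau}\Big|_{\tau=0}\geq c\qquad\text{for every admissible control}.
\]
\end{theorem}

These forces vanish near $t=0$, so they satisfy \eqref{flat} for every $M$.

\begin{proof}
Write $L=\Delta^2+a_1\Delta+a_0$. Take balls $\mathcal B'\Subset\mathcal B\Subset\cO\setminus\overline\omega$ with a common centre $x_0$. We use forces of the form
\[
f=\bar y_t+L\bar y+|\bar y|^{p-1}\bar y,\qquad\bar y\in C_c^\infty(\mathcal B'\times(0,T)).
\]
Then $v=0$ is admissible, with state $\bar y$. Let $v$ be any admissible control, let $y$ be its state, and let $q$ solve \eqref{adj}. No constant below depends on $v$, and the constants in Steps 1 and 2 do not depend on $\bar y$ either.

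\medskip\noindent\emph{Step 1. A universal bound for $q$.} We have
\begin{equation}\label{qneg}
-q_t+Lq+p|y|^{p-1}q=\chi_\cO y,\qquad q(T)=0.
\end{equation}
Since $p\geq3$, we have $|yq|\le y^2q^2+\frac14\le(1+|y|^{p-1})q^2+\frac14$. Testing \eqref{qneg} with $q$ and using Gronwall's lemma gives
\begin{equation}\label{univ}
\sup_{[0,T]}\|q\|^2+\int_Q|y|^{p-1}q^2\,dxdt\le C.
\end{equation}

\noindent\emph{Step 2. The control has little effect in $\mathcal B'$ at small times.} In $\mathcal B$, the difference $w=y-\bar y$ satisfies
\[
w_t+Lw+|y|^{p-1}y-|\bar y|^{p-1}\bar y=0,\qquad w(0)=0.
\]
Recall that $(|y|^{p-1}y-|\bar y|^{p-1}\bar y)w\geq2^{1-p}|w|^{p+1}$. For $\zeta\in C_c^\infty(\mathcal B)$ with $0\le\zeta\le1$, Lemma \ref{local} gives
\begin{equation}\label{cacc}
\frac12\frac d{dt}\|\zeta^4w\|^2+2^{1-p}\int_D\zeta^8|w|^{p+1}\,dx\le C\int_D\zeta^4w^2\,dx.
\end{equation}
Put $E(\zeta,t)=\sup_{[0,t]}\|\zeta^4w\|^2+\int_0^t\!\int_D\zeta^8|w|^{p+1}$. As $2(p+1)\geq8$, Young's inequality gives $C\zeta^4w^2\le2^{-p}\zeta^8|w|^{p+1}+C'$. Hence $E(\zeta,t)\le Ct$. If $\zeta=1$ on the support of another cutoff $\tilde\zeta$, then \eqref{cacc} also gives $E(\tilde\zeta,t)\le CtE(\zeta,t)$. With $j$ nested cutoffs we obtain, for every $j\geq1$,
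\begin{equation}\label{tiny}
\sup_{[0,t]}\|w\|^2_{L^2(\mathcal B')}+\int_0^t\!\!\int_{\mathcal B'}|w|^{p+1}\le C_jt^j.
\end{equation}

\noindent\emph{Step 3. Choice of the force and of the direction.} Fix a real, even, nonzero function $\mathsf m\in C_c^\infty(\{1<|\xi|<2\})$ on $\R^n$. For large $\kappa$ and $s\geq0$, put
\[
\Psi_\kappa(x,s)=\int_{\R^n}e^{ix\cdot\xi}\,e^{-s(|\xi|^4-a_1\kappa^{-2}|\xi|^2+a_0\kappa^{-4})}\,\mathsf m(\xi)\,d\xi.
\]
This real function and each of its derivatives decay faster than any power of $1+|x|+s$, uniformly in $\kappa$. As $\kappa\to\infty$, $\Psi_\kappa$ converges locally uniformly to a function $\Psi_\infty\not\equiv0$. Choose $\Theta\in C_c^\infty(\R^n\times(0,\infty))$ with $\iint\Theta\Psi_\infty=1$, and $\zeta\in C_c^\infty(\mathcal B')$ equal to $1$ near $x_0$. Define
\[
\bar y(x,t)=\kappa^{-n-5}\Theta(\kappa(x-x_0),\kappa^4t),\qquad\phi(x,t)=\zeta(x)\Psi_\kappa(\kappa(x-x_0),\kappa^4t),
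\]
and $\hat y_0=\phi(\cdot,0)$. For large $\kappa$, the support of $\bar y$ lies in $Q_\kappa=\mathcal B'\times(0,\kappa^{-2})$, and $\|f\|_\infty\le C\kappa^{-n-1}$.

Write $O(\kappa^{-\infty})$ for a quantity which is $O(\kappa^{-j})$ for every $j$, uniformly in $v$. The function $\Psi_\kappa(\kappa(x-x_0),\kappa^4t)$ is annihilated by $\partial_t+L$. Hence $\phi_t+L\phi$ and $\phi(\cdot,\kappa^{-2})$ are $O(\kappa^{-\infty})$ in the maximum norm. Test \eqref{qneg} with $\phi$ on $(0,\kappa^{-2})$, and use \eqref{univ} and \eqref{tiny}. This gives
\begin{equation}\label{identity}
(q(0),\hat y_0)=\int_{Q_\kappa}\bar y\phi-p\int_{Q_\kappa}|y|^{p-1}q\phi+O(\kappa^{-\infty}).
\end{equation}
The first integral equals $\kappa^{-2n-9}(1+o(1))$. For the second, we use $|\phi|\le C$ and $|y|^{p-3}\le1+|y|^{p-1}$. By \eqref{univ} and \eqref{tiny},
\begin{align*}
\Big|\int_{Q_\kappa}|y|^{p-1}q\phi\Big|&\le C\Big(\int_{Q_\kappa}|y|^{p+1}\Big)^{1/2}\Big(\int_Q|y|^{p-3}q^2\Big)^{1/2}\\
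&\le C\kappa^{-(n+5)(p+1)/2}+O(\kappa^{-\infty})\le C\kappa^{-2n-10}.
\end{align*}
For every sufficiently large $\kappa$, identity \eqref{identity} therefore gives $(q(0),\hat y_0)\geq\frac12\kappa^{-2n-9}$ for all admissible controls. The theorem follows from \eqref{deriv}.
\end{proof}

\begin{remark}
For the absorption term $-|y|^{p-1}y$, Theorems \ref{main} and \ref{neg} leave the range $5/2<p<3$ open. The exponent $5/2$ comes from Lemma \ref{profile}: a force of size $\ep x^{-2}$ near a simple zero can have moment one, because $\int_0dx/x$ diverges. The exponent $3$ comes from the bound \eqref{univ}. We do not know whether either exponent is the true threshold.
\end{remark}

\end{document}
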